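# A Note on Spectral Clustering and Subspace Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering embeds a graph using the bottom $k$ eigenvectors of its normalized Laplacian and runs a $k$-means algorithm on the embedded vertices. Kolev and Mehlhorn (ESA, 2016) proved that, under a gap assumption, this approximately recovers every block of an optimal partition. Their theorem has a structural part, for exact eigenvectors and an $\alpha$-approximate $k$-means algorithm, and an algorithmic part, for the power method followed by the Lloyd-type algorithm of Ostrovsky et al.

We give a short proof of both parts. It needs no estimate on the positions of cluster centers, and uses instead a triangle inequality between subspaces and a majority vote. The only clustering result we import is the guarantee of the algorithm of Ostrovsky et al.

Let $\eta$ be the sum of the conductances of the target blocks divided by the $(k+1)$-th eigenvalue. If $\alpha\eta<1/8$, the relative errors of all blocks sum to at most $8\alpha\eta$. The original proof tacitly restricts $\alpha$ more severely, and we show that some restriction is necessary. The algorithmic part holds for $0<\eta\le 9\cdot10^{-14}$. Its running time is the one derived in the original proof, where the power method costs a factor $k$ more than in the printed statement.

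## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and degrees $d_u\ge1$. A set $S\subseteq V$ has *volume* $\mu(S)=\sum_{u\in S}d_u$ and, if nonempty, *conductance* $\phi(S)=|E(S,\overline S)|/\mu(S)\le1$. A *$k$-way partition* divides $V$ into $k$ nonempty blocks. We seek one whose blocks all have small conductance.

Let $D$ be the degree matrix and $A_G$ the adjacency matrix. The normalized Laplacian $\mathcal L=I-D^{-1/2}A_GD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$ and orthonormal eigenvectors $f_1,\dots,f_n$. Throughout, $2\le k<n$ and $\lambda_{k+1}>0$. Spectral clustering runs a $k$-means algorithm on the multiset $\mathcal X_V$ that contains, for each vertex $u$, exactly $d_u$ copies of

$$F(u)=(f_1(u),\dots,f_k(u))/\sqrt{d_u}.$$

Replacing the eigenvectors by the output of the power method gives a multiset $\widetilde{\mathcal X}_V$, defined in Subsection 2.3.

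We write $\triangle_r(\mathcal X)$ for the optimal $r$-means cost of $\mathcal X$. As in [7], clusterings keep the copies of a vertex together and are thus partitions of $V$. This loses nothing, since moving all copies to one nearest center does not increase the cost. For $\alpha\ge1$, a partition into at most $k$ blocks is *$\alpha$-approximate* for $\mathcal X$ if its cost is at most $\alpha\triangle_k(\mathcal X)$.

Among the $k$-way partitions that minimize $\max_i\phi(P_i)$, call one *optimal* if it has the least average conductance, and denote this average by $\widehat\rho_{\rm avr}(k)$. Building on Peng et al. [14], Kolev and Mehlhorn proved the following.

**Theorem 1.1** ([7, Theorem 1.2]). *Let $k\ge3$, let $(P_1,\dots,P_k)$ be optimal, and assume*

$$\delta=20^4k^3/\Psi\in(0,1/2],\qquad\text{where }\Psi=\lambda_{k+1}/\widehat\rho_{\rm avr}(k).$$

**(a)** *Let $(A_1,\dots,A_k)$ be $\alpha$-approximate for $\mathcal X_V$, where $\alpha\delta<2500$. Put $\theta=\alpha\delta/(10^3k)$. After renumbering, every $i$ satisfies*

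$$\mu(A_i\triangle P_i)\le\theta\,\mu(P_i)\qquad\text{and}\qquad\phi(A_i)\le(1+2\theta)\,\phi(P_i)+2\theta. \tag{1}$$

**(b)** *Assume also that $\delta\le k/10^9$ and $\triangle_k(\mathcal X_V)\ge n^{-O(1)}$. Build $\widetilde{\mathcal X}_V$ with a suitable number $p=\Theta(\ln n/\lambda_{k+1})$ of power iterations. On this input, the algorithm of Ostrovsky et al. [13] takes time $O(mk^2)$. With constant probability its output satisfies (1), after renumbering, with $\theta=2\delta/(10^3k)$.*

This formulation makes two points explicit, both taken from the proof in [7].

*The range of $\alpha$.* The printed statement omits the condition $\alpha\delta<2500$. The proof needs it, because it applies [7, Lemma 2.4] with $\varepsilon=64\alpha k^3/\Psi$, which must be below 1. We cover the larger range $\alpha\delta<2\cdot10^4k^2$. Beyond that range the conductance bound is trivial, and the volume bound can be false (Section 6).

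*The running time.* The printed bound is $O(m(k^2+\ln n/\lambda_{k+1}))$, and the clustering stage meets it. A power iteration takes $O(m)$ operations on rows of length $k$, and [7, Subsection 5.3] accordingly charges $O(mkp)$ for the power method. With the embedding included, both their analysis and ours give $O(m(k^2+k\ln n/\lambda_{k+1}))$ arithmetic operations. We analyze the same algorithm and do not remove this factor $k$.

### Our Results

We derive Theorem 1.1 from the following stronger statement, in which the target partition is arbitrary. For an optimal partition, $\eta=k/\Psi$.

**Theorem 1.2 (Main Theorem).** *Let $\mathcal P=(P_1,\dots,P_k)$ be a $k$-way partition, and put*

$$\eta=\frac1{\lambda_{k+1}}\sum_{i=1}^k\phi(P_i).$$

**(a) (Exact Embedding)** *Let $(A_1,\dots,A_k)$ be $\alpha$-approximate for $\mathcal X_V$, where $\alpha\eta<1/8$. After renumbering,*

1. $\sum_i\mu(A_i\triangle P_i)/\mu(P_i)\le8\alpha\eta$, *and*
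2. $\phi(A_i)\le\phi(P_i)+16\alpha\eta$ *for every $i$.*

**(b) (Approximate Embedding)** *Let $0<\eta\le9\cdot10^{-14}$. Build $\widetilde{\mathcal X}_V$ with $p\ge20\ln n/\lambda_{k+1}$ power iterations, in time $O(mkp+nk^2)$. On this input, the algorithm of Ostrovsky et al. takes time $O(mk^2+k^4)$. With probability at least $(1-1/n)(1-O(\eta^{1/4}))$, its output $(A_1,\dots,A_k)$ satisfies, after renumbering,*

3. $\sum_i\mu(A_i\triangle P_i)/\mu(P_i)\le64\eta$, *and*
4. $\phi(A_i)\le\phi(P_i)+128\eta$ *for every $i$.*

Our contribution is the proof. An error of order $\alpha\eta$ per block in Part (a) is due to Mizutani [12], and the simplest earlier analysis known to us is that of Macgregor and Sun [9]. Both follow the plan of [14]. They construct a center for each $P_i$, prove that these centers are far apart, and charge misplaced vertices by comparing these centers with the computed ones. Our proof has none of these three steps; see Table 1.

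**Table 1.** Proofs of the structural result, for an optimal partition. Here $\eta'=k\max_i\phi(P_i)/\lambda_{k+1}\ge\eta$.

| | Assumption | Relative error | Steps after bounding the cost of $\mathcal P$ |
|---|---|---|---|
| [7] | $\delta\le1/2$, $\alpha\delta<2500$ | $160k\alpha\eta$ | near-orthogonality of a coefficient matrix, center separation, overlap lemma over all permutations |
| [12] | $\alpha\eta\le1/300$ | $200\alpha\eta$ | center separation from an orthogonal alignment, overlap lemma over all permutations |
| [9, Lemma 4.6] | $64(1+\alpha)\eta'<1$ | $64(1+\alpha)\eta'$ | four lemmas on lengths and distances of centers, nearest-center charging |
| This note | $\alpha\eta<1/8$ | $8\alpha\eta$ | triangle inequality, majority vote |

The papers [9, 12] concern exact eigenvectors. Macgregor [8] analyzes a different power-method embedding, for almost balanced clusters. For Part (b), the proof in [7] bounds $\triangle_{k-1}(\mathcal X_V)$ by a second overlap argument. It then transfers costs from the exact embedding to the approximate one and back. We replace the overlap argument by a dimension count and apply our structural result directly to the approximate embedding. This also removes the hypothesis $\triangle_k(\mathcal X_V)\ge n^{-O(1)}$.

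Several of our ingredients are known.

- Bach and Jordan [1] identified the weighted $k$-means cost with a distance between subspaces (Lemma 2.1); see also [3, Proposition 4.1].
- The distance bound in Lemma 2.2 is the Rayleigh quotient estimate of [14], summed as in [9, Theorem 1].
- The idea of comparing two good clusterings through a common eigenspace appears in the work of Meilă [10, 11], which is closest in spirit to ours. She passes from subspace distance to total misclassified weight by a concavity argument, with bounds that depend on the extreme cluster weights. Theorem 1.1 needs a relative bound for each block however unequal the volumes are, and Lemma 2.3 supplies it.
- Matching clusters by majority is a familiar device; see, for example, the proof of [4, Lemma 9].
- The dimension count is a case of the spectral lower bound of Zha et al. [15].
- Lemma 2.7 is a version of the standard analysis of subspace iteration [2, 5, 6].

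We prove all of these ingredients in the form we need.

## 2 Highlights of the Argument

### 2.1 Exact Spectral Embedding – Notation

An *$r$-frame* is an $n\times r$ matrix with orthonormal columns. For a $k$-frame $U$ and an $r$-frame $W$, define

$$\operatorname{dist}(U,W)^2=\|U-WW^{T}U\|_F^2=k-\|W^TU\|_F^2.$$

This is the sum of the squared distances of the columns of $U$ from the column space of $W$. We use two properties.

- **(D1)** If $r=k$, expanding the square gives $\operatorname{dist}(U,W)^2=\frac12\|UU^T-WW^T\|_F^2$. Hence on $k$-frames, dist is symmetric and satisfies the triangle inequality.
- **(D2)** If $r<k$, then $\operatorname{dist}(U,W)\ge1$, because $\|W^TU\|_F^2\le\|W\|_F^2=r$.

The eigenvectors give the $k$-frame $Y=(f_1,\dots,f_k)$. A partition $\mathcal A$ with nonempty blocks $A_1,\dots,A_r$ gives the $r$-frame $H_{\mathcal A}$ with columns $D^{1/2}\chi_{A_j}/\sqrt{\mu(A_j)}$, where $\chi_S$ is the indicator vector of $S$.

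For any $k$-frame $U$, let $\mathcal X(U)$ contain $d_u$ copies of the row $U_{u,:}/\sqrt{d_u}$ for each vertex $u$. Thus $\mathcal X_V=\mathcal X(Y)$. The cost of $\mathcal A$ on $\mathcal X(U)$ is

$$\operatorname{Cost}_U(\mathcal A)=\sum_{j=1}^r\ \min_{c_j\in\mathbb R^k}\ \sum_{u\in A_j}d_u\left\|U_{u,:}/\sqrt{d_u}-c_j\right\|^2. \tag{2}$$

From now on, $\mathcal P$ and $\eta$ are as in Theorem 1.2.

### 2.2 Exact Spectral Embedding – Structural Results

**Lemma 2.1 (Cost is a Squared Distance).** *For every $k$-frame $U$ and partition $\mathcal A$, we have $\operatorname{Cost}_U(\mathcal A)=\operatorname{dist}(U,H_{\mathcal A})^2$.*

*Proof.* By (2), the cost is the minimum of $\|U-Z\|_F^2$ over matrices $Z$ whose row $u$ has the form $\sqrt{d_u}\,c_j$ for $u\in A_j$. These are exactly the matrices whose columns lie in the column space of $H_{\mathcal A}$. ∎

**Lemma 2.2 (The Target is Close to the Eigenspace).** *We have $\operatorname{dist}(H_{\mathcal P},Y)^2\le\eta$ and $\lambda_k\le\eta\lambda_{k+1}$.*

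*Proof.* The $i$-th column $g_i$ of $H_{\mathcal P}$ satisfies

$$\phi(P_i)=g_i^T\mathcal Lg_i\ge\lambda_{k+1}\sum_{j>k}\langle g_i,f_j\rangle^2=\lambda_{k+1}\|g_i-YY^Tg_i\|^2.$$

Summing over $i$ gives the first claim. By the Courant–Fischer theorem, $\lambda_k$ is at most the largest eigenvalue of $H_{\mathcal P}^T\mathcal LH_{\mathcal P}$. This matrix is positive semidefinite with trace $\eta\lambda_{k+1}$, which gives the second claim. ∎

The next lemma is the key step. It turns a distance between subspaces into a matching of blocks.

**Lemma 2.3 (Majority Vote).** *Let $\mathcal A$ be a $k$-way partition with $\operatorname{dist}(H_{\mathcal P},H_{\mathcal A})^2<1/2$. After renumbering its blocks,*

$$\sum_{i=1}^k\frac{\mu(A_i\triangle P_i)}{\mu(P_i)}\le2\operatorname{dist}(H_{\mathcal P},H_{\mathcal A})^2.$$

*Proof.* Put $a_{ij}=\mu(A_j\cap P_i)$ and $b_{ij}=\mu(A_j\setminus P_i)$. Let $M_i$ be the union of the blocks $A_j$ in which $P_i$ has a strict majority, that is, $a_{ij}>b_{ij}$. Then $\mu(M_i\triangle P_i)=\sum_j\min\{a_{ij},b_{ij}\}$.

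The $i$-th coordinate of the points of $\mathcal X(H_{\mathcal P})$ equals $\mu(P_i)^{-1/2}$ on $P_i$ and $0$ elsewhere. Apply Lemma 2.1 and evaluate (2) one coordinate at a time. Since $(1-c)^2+c^2\ge1/2$ for all real $c$,

$$\operatorname{dist}(H_{\mathcal P},H_{\mathcal A})^2=\sum_{i,j}\ \min_{c\in\mathbb R}\frac{a_{ij}(1-c)^2+b_{ij}c^2}{\mu(P_i)}\ \ge\ \frac12\sum_i\frac{\mu(M_i\triangle P_i)}{\mu(P_i)}.$$

The last sum is therefore less than 1. An empty $M_i$ would contribute 1 to it, so each of $M_1,\dots,M_k$ contains a block of $\mathcal A$. There are only $k$ blocks, and no block has two strict majorities. Hence each $M_i$ is a single block, and we renumber so that $M_i=A_i$. ∎

In Section 3 we deduce the following statement. It holds for any frame, so it serves both parts of the Main Theorem.

**Theorem 2.4 (Recovery from a Nearby Frame).** *Let $U$ be a $k$-frame with $\operatorname{dist}(U,H_{\mathcal P})^2\le\xi$. Let $\mathcal A$ be $\alpha$-approximate for $\mathcal X(U)$, where $\alpha\xi<1/8$. Then $\mathcal A$ has $k$ nonempty blocks and, after renumbering,*

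$$\sum_i\frac{\mu(A_i\triangle P_i)}{\mu(P_i)}\le8\alpha\xi\qquad\text{and}\qquad\phi(A_i)\le\phi(P_i)+16\alpha\xi\quad\text{for every }i.$$

### 2.3 Approximate Spectral Embedding – Notation

We use the power method of [7]. Let $B=2I-\mathcal L$, and let $S$ be an $n\times k$ matrix of independent standard Gaussians. Let $\widetilde Y$ be the $k$-frame of left singular vectors of $B^pS$. Then $\widetilde{\mathcal X}_V=\mathcal X(\widetilde Y)$.

### 2.4 Approximate Spectral Embedding – Algorithmic Results

The algorithm named in Part (b) has the following guarantee, which [7] also uses as a black box.

**Theorem 2.5** (Ostrovsky et al. [13, Theorem 4.15], in the form quoted in [7]). *Let $\mathcal X$ consist of $N$ points in $\mathbb R^d$. Suppose that $\mathcal X$ is $\varepsilon$-separated, meaning $\triangle_k(\mathcal X)\le\varepsilon^2\triangle_{k-1}(\mathcal X)$, with $0<\varepsilon\le6\cdot10^{-7}$. Then their variant of Lloyd's algorithm takes time $O(Nkd+k^3d)$. With probability $1-O(\sqrt\varepsilon)$, it returns a clustering of cost at most $\frac{1-\varepsilon^2}{1-37\varepsilon^2}\triangle_k(\mathcal X)$.*

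Two lemmas verify its hypothesis. We prove them in Section 4 and Subsection 5.1.

**Lemma 2.6 (Nearby Frames are Separated).** *If $U$ is a $k$-frame with $\operatorname{dist}(U,H_{\mathcal P})\le\varepsilon$, then $\mathcal X(U)$ is $\varepsilon$-separated.*

**Lemma 2.7 (Power Method).** *If $\lambda_k\le\lambda_{k+1}/2$ and $p\ge20\ln n/\lambda_{k+1}$, then $\operatorname{dist}(Y,\widetilde Y)\le1/n$ with probability at least $1-1/n$.*

## 3 The Proof of Part (a) of Theorem 1.2

By Lemma 2.2 and (D1), Part (a) is the case $U=Y$, $\xi=\eta$ of Theorem 2.4.

*Proof of Theorem 2.4.* Lemma 2.1 gives

$$\operatorname{dist}(U,H_{\mathcal A})^2=\operatorname{Cost}_U(\mathcal A)\le\alpha\operatorname{Cost}_U(\mathcal P)\le\alpha\xi<1.$$

By (D2), $\mathcal A$ has $k$ nonempty blocks. By (D1),

$$\operatorname{dist}(H_{\mathcal P},H_{\mathcal A})^2\le\left(\sqrt\xi+\sqrt{\alpha\xi}\right)^2\le4\alpha\xi<1/2.$$

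Lemma 2.3 now yields the volume bound.

For the conductance bound, put $t=\mu(A_i\triangle P_i)\le8\alpha\xi\,\mu(P_i)$. An edge cut by $A_i$ and not by $P_i$ meets $A_i\triangle P_i$. Together with $\mu(P_i)\le\mu(A_i)+t$ and $\phi(A_i)\le1$, this gives

$$\phi(A_i)\,\mu(P_i)\le|E(A_i,\overline{A_i})|+t\le|E(P_i,\overline{P_i})|+2t.$$

Divide by $\mu(P_i)$. ∎

## 4 Nearby Frames are $\varepsilon$-separated

*Proof of Lemma 2.6.* By Lemma 2.1 and (D2), every partition into fewer than $k$ blocks costs at least 1. Hence $\triangle_{k-1}(\mathcal X(U))\ge1$. Lemma 2.1 also gives $\triangle_k(\mathcal X(U))\le\operatorname{Cost}_U(\mathcal P)\le\varepsilon^2$. ∎

## 5 Spectral Clustering with the Power Method

### 5.1 Proof of Lemma 2.7

The matrix $B$ has eigenvectors $f_j$ with eigenvalues $\beta_j=2-\lambda_j\ge0$, and $\beta_k\ge1$. For $i\le k<j$,

$$\frac{\beta_j}{\beta_i}\le1-\frac{\lambda_{k+1}-\lambda_k}{2-\lambda_k}\le1-\frac{\lambda_{k+1}}4,\qquad\text{and so}\qquad\left(\frac{\beta_j}{\beta_i}\right)^p\le n^{-5}.$$

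The vectors $s_j=S^Tf_j$ are independent standard Gaussian vectors in $\mathbb R^k$, and $B^pS=\sum_j\beta_j^pf_js_j^T$. Almost surely $s_1,\dots,s_k$ form a basis. In that case $B^pS$ has rank $k$ and the same column space as $\widetilde Y$.

For $i\le k$, choose a unit vector $x_i$ orthogonal to the $k-1$ vectors $s_\ell$ with $\ell\le k$, $\ell\ne i$, and depending only on them. The column space of $\widetilde Y$ contains

$$z_i=\frac{B^pSx_i}{\beta_i^p\langle s_i,x_i\rangle}=f_i+\sum_{j>k}\left(\frac{\beta_j}{\beta_i}\right)^pq_{ij}f_j,\qquad\text{where }q_{ij}=\frac{\langle s_j,x_i\rangle}{\langle s_i,x_i\rangle}.$$

Given $x_i$, the numerator and denominator of $q_{ij}$ are independent standard Gaussians. Thus $q_{ij}$ has the Cauchy density $1/(\pi(1+q^2))$, and $\Pr[|q_{ij}|>n^3]\le n^{-3}$. There are at most $n^2$ pairs $(i,j)$. With probability at least $1-1/n$, therefore, all $|q_{ij}|\le n^3$, and then

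$$\operatorname{dist}(Y,\widetilde Y)^2\le\sum_{i\le k}\|f_i-z_i\|^2\le n^2\,(n^{-5}\cdot n^3)^2=n^{-2}.\qquad∎$$

### 5.2 Proof of Part (b) of Theorem 1.2

Since $\eta>0$, some edge joins two blocks of $\mathcal P$. Each of these two blocks has conductance at least $1/(2m)$. As $\lambda_{k+1}\le2$,

$$\eta\ge\frac1{2m}\ge\frac1{n^2}. \tag{3}$$

Lemma 2.2 gives $\lambda_k\le\lambda_{k+1}/2$, so Lemma 2.7 applies. By (D1), with probability at least $1-1/n$,

$$\operatorname{dist}(\widetilde Y,H_{\mathcal P})\le1/n+\sqrt\eta\le2\sqrt\eta.$$

Suppose this holds. By Lemma 2.6, $\widetilde{\mathcal X}_V$ is $\varepsilon$-separated for $\varepsilon=2\sqrt\eta\le6\cdot10^{-7}$. By Theorem 2.5, the algorithm returns a 2-approximate partition with probability $1-O(\eta^{1/4})$. Statements 3 and 4 follow from Theorem 2.4 with $U=\widetilde Y$, $\xi=4\eta$ and $\alpha=2$.

The matrix $B$ has $O(m)$ nonzero entries, so computing $B^pS$ takes time $O(mkp)$. Its singular value decomposition takes time $O(nk^2)$. Clustering the $2m$ points in $\mathbb R^k$ takes time $O(mk^2+k^4)$, including the assignment of each vertex to a nearest center. ∎

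### 5.3 Proof of Theorem 1.1

Take $\mathcal P$ optimal. Then $\delta=20^4k^2\eta$, and hence $\delta/(10^3k)=160k\eta$.

For Part (a), the condition $\alpha\eta<1/8$ is equivalent to $\alpha\delta<2\cdot10^4k^2$, which holds. Since $\theta=160k\alpha\eta\ge8\alpha\eta$, statements 1 and 2 imply (1).

For Part (b), $0<\delta\le k/10^9$ gives $0<\eta\le1/(1.6\cdot10^{14}k)<9\cdot10^{-14}$. Take $p=\lceil20\ln n/\lambda_{k+1}\rceil$. Since $\theta=320k\eta\ge64\eta$, statements 3 and 4 imply (1). The success probability is that of Theorem 2.5, up to the factor $1-1/n$. Finally, $\delta\le1/2$ and (3) give $k^2\le m$, so the clustering stage takes time $O(mk^2)$. ∎

## 6 A Bound on $\alpha$ is Necessary

This section is not needed for the proofs above. We show that the volume bound in (1) can fail when $\alpha$ is unrestricted.

Let $k=3$ and $s=10^4$. Let $\Gamma$ consist of two $s$-cliques joined by one edge, the bridge. Let $G$ be the disjoint union of $\Gamma$ and a clique $K_N$, with $N\ge\mu(\Gamma)$.

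*The gap assumption holds.* If a vector $x$ sums to zero on each of the three cliques $C$, then

$$x^T(D-A_G)x\ge\sum_C|C|\sum_{u\in C}x_u^2\ge x^TDx.$$

Hence $\lambda_4\ge1$. Each clique has conductance at most $1/(s(s-1))$, and $G$ has only two components. Therefore $0<\delta\le27\cdot20^4/(s(s-1))<1/2$.

*An optimal partition has a small block.* A set containing exactly $t$ vertices of $K_N$, with $1\le t\le N/2$, has conductance at least $t(N-t)/(tN+\mu(\Gamma))\ge1/4$. So an optimal partition does not split $K_N$, and some $P_i$ has volume at most $\mu(\Gamma)$.

*The optimal cost stays away from zero.* Let $x$ equal $b$ and $-b$ at the two ends of the bridge, $1$ and $-1$ on the rest of the respective $s$-cliques, and $0$ on $K_N$. The equation $(D-A_G)x=\lambda Dx$ reduces to

$$1-b=\lambda(s-1),\qquad(s+1)b-(s-1)-\lambda sb=0.$$

After eliminating $\lambda$, the left side of the second equation is negative at $b=0$ and positive at $b=1$. So there is a solution with $b,\lambda\in(0,1)$. As $\lambda_2=0$ and $\lambda_4\ge1$, this $\lambda$ is the simple eigenvalue $\lambda_3$. Thus the third coordinate of $F$ takes four distinct values on $\Gamma$, independent of $N$. Any 3-way partition puts two of them in one block, so $\triangle_3(\mathcal X_V)\ge c$ for some $c>0$ independent of $N$.

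By Lemma 2.1, every 3-way partition costs at most 3 and is therefore $\alpha$-approximate for $\alpha=3/c$. Choose one that divides $K_N$ as evenly as possible. All its block volumes tend to infinity with $N$. The volume bound in (1), however, would force one of them to be at most $(1+\alpha)\mu(\Gamma)$.
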